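\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}[section]
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\ask}{\mathrm{ask}}
\newcommand{\bid}{\mathrm{bid}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\eps}{\varepsilon}

\title{With Countably Many Signals, Market Learning Can Fail from Every Full-Support Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do competitive prices reveal the value of an asset when private signals identify that value and an informational cascade can never start? This paper shows that they need not, whichever full-support prior the market holds. In the frictionless Glosten--Milgrom model, for each share of noise agents in $(0,1)$, we construct a signal structure with six states and countably many signals. It is pairwise informative, so public signals would reveal the value. No full-support belief is a cascade, and informed trading never slows down. Yet from every full-support prior, with positive probability, the price converges to a number that is not a possible value of the asset. On suitable open sets of priors this probability is arbitrarily close to one. The failure is sustained by false states that the market is in the course of ruling out. The result extends to any larger finite number of states and answers a question of Xu (2022) in the negative.
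\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
This paper asks whether a competitive market eventually learns what its traders collectively know. In the model of \citet{gm}, quotes move with the public belief, so even a tiny informational advantage leads to a trade. Since \citet{az}, this has been the standard reason to expect prices to prevent cascades and converge to the true value. \citet{xu} asks which signal structures deliver this conclusion. If signals are public, it is enough that distinct states have distinct signal distributions, a property called pairwise informativeness (PI). If signals are private, Xu shows that PI is not enough, by choosing a prior at which no signal changes the expected value.

That failure depends on an exact choice of prior, and it leaves two conjectures standing. The first is that PI gives learning from all but exceptional priors. The second is that learning follows once cascades at finite dates are excluded. Xu attributes this last condition to \citet{ps} and points out that its sufficiency is unproved.

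We show that both conjectures are false. For each noise share in $(0,1)$, Theorem~\ref{main} gives a PI structure with six states and countably many signals under which \emph{no cascade ever occurs and the market learns from no full-support prior}. The same structure works for any six asset values, listed in increasing order. It also satisfies the Avery and Zemsky Condition (AZC) in the pointwise form stated by Xu. For finitely many states, the conditions are therefore related as follows:
\[
\begin{array}{ccl}
\text{PI} & \Longleftrightarrow & \text{learning with public signals},\\[3pt]
\text{separation of convex hulls} & \Longleftrightarrow & \text{market learning from all priors, of any support},\\[3pt]
\text{PI and pointwise AZC} & \not\Longrightarrow & \text{market learning from even one full-support prior}.
\end{array}
\]
The first line is Xu's Proposition 1. The second is a short benchmark (Proposition~\ref{sep}). The third is the contribution of this paper.

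The mechanism is distraction. Three \emph{core} states differ only in the bias of a coin that some agents observe. Three \emph{remote} states affect other news. When a core state is true, the remote states become exponentially unlikely. They nevertheless keep determining almost all trades, because the value of the coin to a trader shrinks just as fast. It shrinks because a small group of agents still trades on the coin. This group is large enough to hold the core belief near a point where the coin is worthless, and so small that its trades reveal only a finite amount of information in total.

The structure is built for the purpose. It depends on the noise share, and some of its likelihood ratios are unbounded. The failure is robust to the prior and to the asset values, but we do not claim that it is typical among signal structures.

Section 2 reviews related work and Section 3 sets up the model. Section 4 states the learning conditions. Section 5 contains the construction and the theorem, and Section 6 discusses their scope. The longer proofs are in the Appendix.

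\section{Literature Review}
Cascades were introduced by \citet{ban} and \citet{bhw}; see \citet{survey} for a survey. \citet{az} show that competitive prices prevent them, and obtain convergence under an assumption that keeps signals uniformly useful while the price is wrong. \citet{ps} study temporary herding and contrarian trading with three states and three signals. The established routes to a lasting failure add something to the model, such as risk aversion \citep{dl}, transaction costs \citep{rom} or career concerns \citep{dp}. We add no friction and no further motive for trade.

A second line of work describes learning through the beliefs at which information stops flowing. Examples are the separable securities of \citet{ds} and \citet{ost}, and the stationary beliefs of \citet{kllr}. Proposition~\ref{sep} is the version of their idea for this market. Necessity in such results is proved by starting from a bad belief, which says little about other priors. \citet{chen} shows that the distinction matters in the model without prices: cascade beliefs can exist although generic priors outside them lead to learning. Chen also gives a condition for herding from every full-support prior, which rests on signals being too weak to overturn a wrong action. That reason is absent here, since a fixed positive fraction of informative agents buys, and another sells, at every date.

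The idea that beliefs can approach an interior rest point in shrinking steps is due to \citet{mcl} for a price-setting monopolist, and to \citet{ss} for social learning with opposed preferences. Our limit beliefs resemble the confounded beliefs of the latter paper. In those models, observations become uninformative near the limit. In ours, informative agents have identical preferences and the order flow stays informative forever, but only about states whose probability vanishes.

\section{Model}
\subsection{Basics}
We use the model of \citet{xu}.

\medskip\noindent\textbf{Prior Belief:}\\
The value of the asset is drawn once from $\Omega=\{\omega_1<\dots<\omega_n\}$. We call $\omega_k$ state $k$. A belief is a probability vector $\mu=(\mu_k)$ with mean $p=\sum_k\mu_k\omega_k$. The common prior is $\mu^0$.

\medskip\noindent\textbf{Signal Structure:}\\
One new agent arrives at each date. Independently of everything else, she is a noise agent with probability $\eta\in(0,1)$ and an informative agent otherwise. Informative agents receive conditionally i.i.d.\ signals from a countable set $\Sg$.\footnote{Replacing each signal by a unit interval gives an equivalent model with real signals and positive densities.} Signal $s$ has probability $f_k(s)>0$ in state $k$. Write $F_k(E)=\sum_{s\in E}f_k(s)$ and $\kappa=\eta/(3(1-\eta))$.

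\medskip\noindent\textbf{Decision Making:}\\
The actions are to buy ($B$), to sell ($S$) and not to trade ($NT$). Noise agents choose uniformly. An informative agent buys if her expected value is strictly above the ask, sells if it is strictly below the bid, and otherwise does not trade. At public belief $\mu$, her expected value minus a quote $q$ has the sign of
\[
\Gamma_q(s)=\sum_k\mu_k(\omega_k-q)f_k(s).
\]
So $\Sg$ splits into $S^B=\{\Gamma_{\ask}>0\}$, $S^S=\{\Gamma_{\bid}<0\}$ and the remainder $S^{NT}$.

\medskip\noindent\textbf{Price Setting:}\\
Market makers break even on each side:
\begin{equation}\label{quotes}
\kappa(\ask-p)=\sum_s\Gamma_{\ask}(s)^+,\qquad \kappa(p-\bid)=\sum_s\Gamma_{\bid}(s)^-.
\end{equation}
By continuity and monotonicity, each equation has a unique solution. It is the expected value conditional on the corresponding order.

\subsection{Model Inference}
\textbf{Public Signal Case:}\\
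Each signal $s$ is announced, and the belief is updated in proportion to $\mu_kf_k(s)$.

\medskip\noindent\textbf{Private Signal Case:}\\
Only actions are observed. Action $a$ has probability $(1-\eta)(\kappa+F_k(S^a))$ in state $k$, so the public belief follows
\[
\mu_k^{t+1}\ \propto\ \mu^t_k\,\big(\kappa+F_k(S^{a})\big).
\]
Every finite history has positive probability in every state, and a full-support belief keeps full support at all finite dates. We call the mean $p_t$ of $\mu^t$ the price. After a trade it equals the transaction price. Signals are private unless we say otherwise.

A belief is a \emph{cascade belief} if no signal changes its mean, that is, if $\Gamma_p\equiv0$. Write $\|\Gamma\|=\sum_s|\Gamma(s)|$.

\begin{lemma}\label{basic}
(a) At every belief, $\big|\sum_{s\in E}\Gamma_p(s)\big|\ge\frac{\kappa}{2+2\kappa}\|\Gamma_p\|$ for $E=S^B$ and for $E=S^S$.

(b) Almost surely, $\mu^t$ converges to a cascade belief $\mu^\infty$.
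\end{lemma}

\section{Conditions for Market Learning}
\begin{definition}
The market learns from $\mu^0$ if, starting from $\mu^0$, the public probability of the true state converges to $1$ almost surely.
\end{definition}
Since beliefs converge almost surely, convergence in probability gives the same notion. \citet{xu} requires learning from every full-support prior.

\subsection{Pairwise Informativeness}
\begin{definition}
The signal structure is pairwise informative (PI) if $f_1,\dots,f_n$ are distinct.
\end{definition}
PI characterizes learning with public signals. With private signals it allows full-support cascade beliefs. Xu gives an example with four states. In fact three suffice, contrary to Theorem 1 of that paper.

\begin{example}\label{three}
Let $\Omega=\{0,2,3\}$, and let the signal be a coin that shows heads with probability $1/2$, $1/4$ and $3/4$ respectively. Under the belief $(4/7,2/7,1/7)$, the expected value is $1$ after either outcome.
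\end{example}

\subsection{Avery and Zemsky's Condition}
\begin{definition}
The signal structure satisfies pointwise AZC if no full-support belief is a cascade belief.
\end{definition}
This is Definition 3 of \citet{xu} with its quantifiers read as written, and as they are negated in Section 5.2 there. It implies the Park--Sabourian condition that, after every finite history, some signal changes the expected value. It is weaker than the uniform assumption of \citet{az}, whose convergence result is unaffected by our theorem.

Xu also suggests excluding non-degenerate cascade beliefs of every support. That stronger condition has a belief-free form.

\begin{prop}\label{sep}
For finite $\Omega$, the following are equivalent.
\begin{enumerate}
\item[(i)] For each $j<n$, the convex hulls of $\{f_1,\dots,f_j\}$ and $\{f_{j+1},\dots,f_n\}$ are disjoint.
\item[(ii)] Every cascade belief is a point mass.
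\item[(iii)] The market learns from every prior, whether or not it has full support.
\end{enumerate}
\end{prop}

Proposition~\ref{sep} does not say whether a cascade belief on the boundary of the simplex matters to a market that starts in the interior. Such a belief can never be reached. The question is whether it can attract.

\section{Main Results}
Fix $\eta\in(0,1)$ and let $n=6$. The core states are $\Co=\{3,4,5\}$ and the remote states are $\Rm=\{1,2,6\}$. We define the signal structure, exhibit open sets of beliefs that trap the market, and then show that no full-support prior avoids failure.

\subsection{The Signal Structure}
Choose $\sigma>1/2$ so close to $1/2$ that
\[
\lambda:=\frac{1-\sigma}{\sigma}\ge\frac9{10},\qquad \Delta:=(1+2\kappa)(2\sigma-1)\le\frac{\min(\kappa,1)}{10}.
\]
Put $\sigma_3=\sigma_4=\sigma_5=\sigma$ and $\sigma_6=1-\sigma$. The numbers $\sigma_1,\sigma_2$ will be slightly below $\sigma_6$. Let $d_k=(1+2\kappa)\sigma_k-\kappa$.

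As a benchmark, suppose that informative agents sell with probability $d_k$ in state $k$ and buy otherwise. A trade is then a sale with probability $\sigma_k$. After $i_B$ buys and $i_S$ sales, $\mu_6/\mu_3$ has been multiplied by $e^{-x(i)}$ and $\mu_k/\mu_6$ by $e^{-y_k(i)}$, where $i=(i_B,i_S)$ and
\[
x(i)=(i_S-i_B)\log\frac1\lambda,\qquad
y_k(i)=i_S\log\frac{\sigma_6}{\sigma_k}-i_B\log\frac{1-\sigma_k}{1-\sigma_6}\quad(k=1,2).
\]
We regard these as linear functions on $\mathbb R^2$. In a core state, $i$ drifts in the direction $\pi=(1-\sigma,\sigma)$, and $x(\pi)>0$.

\begin{lemma}\label{clock}
There are $\sigma_1,\sigma_2<\sigma_6$ with $d_1,d_2>0$, a closed convex cone $\Lambda\subset\mathbb R_+^2$ with $\pi$ in its interior, numbers $A_1,A_2>0$ with $A_1+A_2=1$, and $\gamma\in(0,1)$, such that $y=(y_1,y_2)$ is invertible, $0<y_k<x$ on $\Lambda\setminus\{0\}$ for $k=1,2$, and
\begin{equation}\label{gap}
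\big|1-A_1e^{y_1(j)}-A_2e^{y_2(j)}\big|\ge\gamma\qquad\text{for all }j\in\mathbb Z^2\setminus\{0\}.
\end{equation}
\end{lemma}

Let $I=\Lambda\cap\mathbb Z^2$ and $K=1000/\gamma$. There are three kinds of signal. A \emph{coin signal} $(i,\pm)$ consists of a label $i\in I$ and a coin outcome; $\Sg_+$ and $\Sg_-$ denote the sets of coin signals with each outcome. There are two \emph{marginal signals} $m_+$ and $m_-$. Finally, good news $g$ and bad news $b$ carry most of the probability.

\begin{example}\label{ex}
The core distributions are $f_3=f$, $f_4=f-\phi$ and $f_5=f+\phi$. The functions $f,\phi,f_6,f_1,f_2$ are given in Table~\ref{tab}, where
\[
\tau_\pm=\frac{|\phi(\Sg_\pm)|}{\kappa+F(\Sg_\pm)},\qquad F=F_3,\qquad \phi(E)=\sum_{s\in E}\phi(s).
\]
The entries $*$ are determined by
\[
F_k(\Sg_+)=F_k(\Sg_-)=M:=K\eps\sum_{i\in I}e^{-x(i)}\big(e^{y_1(i)}+e^{y_2(i)}\big)\qquad(k\in\Rm).
\]
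The entries $\dagger$ are determined by $F_k(\{b,m_-\})=d_k$ and $F_k(\Sg)=1$.
\end{example}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cccc}
$s$ & $f(s)$ & $\phi(s)$ & $f_6(s)$ & $f_k(s)$, $k=1,2$\\\hline
$(i,\pm)$, $i\ne0$ & $\eps e^{-x(i)}$ & $\pm\eps e^{-x(i)}/2$ & $Kf(s)$ & $Ke^{y_k(i)}f(s)$\\
$(0,+)$ & $\eps$ & $\eps/2$ & $*$ & $*$\\
$(0,-)$ & $\chi\eps$ & $-\eps/2$ & $*$ & $*$\\
$m_+$ & $\xi/\tau_+$ & $\xi$ & $2f(s)$ & $f(s)/2$\\
$m_-$ & $\xi/\tau_-$ & $-\xi$ & $f(s)/2$ & $w_kf(s)$\\
$g$ & $\dagger$ & $-\xi$ & $\dagger$ & $\dagger$\\
$b$ & $\dagger$ & $\xi$ & $\dagger$ & $\dagger$
\end{tabular}
\caption{The signal structure of Example~\ref{ex}.}\label{tab}
\end{table}

The series converge because $x-y_k$ is at least a positive multiple of $|i|$ on $\Lambda$. Each entry $*$ is at least $K\eps$. The parameters $\chi\in(1,2)$, $w_1,w_2>2$ and the small numbers $\eps,\xi>0$ are fixed in Lemma~\ref{par} in the Appendix. They depend on $\eta$ only.

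\begin{lemma}\label{casc}
For any values $\omega_1<\dots<\omega_6$, Example~\ref{ex} satisfies PI and pointwise AZC. Apart from point masses, its cascade beliefs are exactly the beliefs supported on $\Co$ with
\begin{equation}\label{curve}
(\mu_3,\mu_4,\mu_5)\ \propto\ \Big(\frac2{p-\omega_3},\frac1{\omega_4-p},\frac1{\omega_5-p}\Big),\qquad p\in(\omega_3,\omega_4).
\end{equation}
The probabilities $F_k(S^B)$ and $F_k(S^S)$ are bounded away from zero, uniformly over states and full-support beliefs.
\end{lemma}

\subsection{An Open Trap}
For a full-support belief, let $\bar p$ be the expected value conditional on $\Co$, and put
\[
u_k=\mu_k(\omega_k-\bar p),\qquad h=u_5-u_4.
\]
Within the core, the outcome $+$ is good news if $h>0$ and bad news if $h<0$. The core belief lies on the curve \eqref{curve} exactly when $h=0$. For $i\in\mathbb Z^2$ let $U(i)=\eps e^{-x(i)}/\Delta$. When $u_4>0$, define
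\[
D=\log\frac{u_5}{u_4},\qquad G(i)=\frac{u_4U(i)}{u_6},\qquad \Phi_k(i)=\log\frac{|u_k|e^{y_k(i)}}{A_ku_6}\quad(k=1,2).
\]
For $i\in I$, let $W(i)$ be the open set of full-support beliefs with
\[
u_4>0,\qquad |D|<\frac{U(i)}2,\qquad 60<G(i)<120,\qquad |\Phi_1(i)|,\,|\Phi_2(i)|<\frac1{2K}.
\]
The depth $\dep(i)$ is the distance from $i$ to the complement of $\Lambda$.

\begin{lemma}\label{trap}
Fix the values and $\delta>0$. If $\dep(i)$ is large enough and $\mu^0\in W(i)$, then in each core state the following event has probability at least $1-\delta$: $\mu^t(\Rm)\to0$, and both $\log(\mu^t_4/\mu^t_3)$ and $\log(\mu^t_5/\mu^t_3)$ stay forever within $\delta$ of their initial values.
\end{lemma}

Here is the idea. An agent with a coin signal weighs the upside of state 6 against the downside of states 1 and 2. In $W(i)$ these nearly cancel if her label is $i$. By \eqref{gap} they are far from cancelling for any other label, and then she ignores her coin. So only the label $i$ reveals anything about the core. As orders arrive, the active label moves with the trade count, and its probability stays proportional to $U(i)$. When $|D|$ is near $U(i)$, the trades of the active label change $|D|$ by the same amount as $U(i)$, up to a smaller error. Hence $|D|$ stays below $U(i)$, which tends to zero in a core state.

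\subsection{Failure from Every Full-Support Prior}
To reach $W(i)$ we pass through beliefs at which remote states are negligible. The relevant measure is $\zeta=\mu(\Rm)/|h|$.

\begin{lemma}\label{coin}
Fix the values. There is $\beta>0$ such that, at full-support beliefs with $\zeta$ small enough, the partition is
\[
\begin{array}{c|ccc}
 & S^B & S^S & S^{NT}\\\hline
h>0 & \Sg_+\cup\{m_+\} & \Sg_-\cup\{m_-\} & \{g,b\}\\
h<0 & \Sg_- & \Sg_+ & \{g,b,m_+,m_-\}
\end{array}
\]
outside a set $J$ of coin signals with $F(J)=O(\zeta^{1+\beta})$ and $F_k(J)=O(\zeta^\beta)$ for all $k$.
\end{lemma}

The marginal signals make the two rows differ, and this gives two separate controls. When $h>0$, periods without trade change the relative weights of the remote states and leave the core alone. When $h<0$, no action changes those relative weights, while trades move the core belief. Both statements hold up to the errors caused by $J$. Kronecker's theorem then allows us to meet all the conditions defining $W(i)$.

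\begin{lemma}\label{reach}
If the market of Example~\ref{ex} learns from a full-support prior, then finite histories lead from that prior into sets $W(i)$ with $\dep(i)$ arbitrarily large.
\end{lemma}

Together, the lemmas give the main result.

\begin{thm}\label{main}
For every $\eta\in(0,1)$ there is a signal structure with six states and countably many signals, each possible in every state, such that the following hold for all values $\omega_1<\dots<\omega_6$.
\begin{enumerate}
\item[(a)] PI and pointwise AZC hold. From a full-support prior, the probabilities that an informative agent buys and that she sells are bounded away from zero, uniformly over states and histories.
\item[(b)] From every full-support prior, in each of the states $3,4,5$, the price converges with positive probability to a limit strictly between $\omega_3$ and $\omega_4$. In particular, the market learns from no full-support prior.
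\item[(c)] For every $p^*\in(\omega_3,\omega_4)$ and $\delta>0$, there is a nonempty open set of full-support priors from which $\Pr(|\lim_tp_t-p^*|<\delta)\ge1-\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
Take Example~\ref{ex}. Part (a) is Lemma~\ref{casc}.

For (b), let $\mathcal E$ be the event that $\mu^\infty$ lies on the curve \eqref{curve}, and suppose $\Pr(\mathcal E)=0$. By Lemmas~\ref{basic} and~\ref{casc}, $\mu^\infty$ is almost surely a point mass. It is the conditional law of the state given the whole history, so the market learns. By Lemma~\ref{reach}, a history of positive probability leads to a set $W(i)$ to which Lemma~\ref{trap} applies with $\delta=1/2$. So with positive probability $\mu^\infty$ is not a point mass, a contradiction. Thus $\Pr(\mathcal E)>0$, and $\Pr(\mathcal E\text{ and state }k)=\mathbb E[\mu_k^\infty\mathbf 1_{\mathcal E}]>0$ for each $k\in\Co$.

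For (c), take the core belief \eqref{curve} with $p=p^*$, so that $D=0$. Choose the relative weight of state 6 so that $G(i)=90$, and those of states 1 and 2 so that $\Phi_k(i)=0$. This shows that the open set $W(i)\cap\{|\bar p-p^*|<\delta/2\}$ is nonempty. On it $\mu(\Rm)=O(U(i))$. Now take $\dep(i)$ large and apply Lemma~\ref{trap} with a sufficiently small tolerance.
\end{proof}

\section{Discussion and Extension}
\subsection{The Role of Vanishing States}
Any failure without a cascade must involve states whose probability vanishes.

\begin{prop}\label{vanish}
Consider any signal structure with finitely many states. Almost surely, if $\mu^\infty$ has full support, then $\mu^t$ is a cascade belief at some finite date.
\end{prop}
\begin{proof}
The function $\Gamma_p$ lies in the span of the differences $f_k-f_1$. Its coefficients in a fixed basis chosen among these differences are $O(\|\Gamma_p\|)$. If $\Gamma_p\ne0$, Lemma~\ref{basic}(a) therefore gives $\max_k|F_k(S^B)-F_1(S^B)|\ge c$, where $c>0$ does not depend on the belief. So each buy outside a cascade moves some $\log(\mu_k/\mu_1)$ by at least a fixed amount. There are infinitely many buys, so without a cascade these logarithms cannot all have finite limits.
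\end{proof}

In Example~\ref{ex}, deleting the remote states restores learning from almost every prior. Indeed, if $\mu(\Rm)=0$ and $h\ne0$, then \eqref{gain} and \eqref{z} in the Appendix show that the two trading sets are exactly $\Sg_+$ and $\Sg_-$. The belief is then updated by fixed likelihood ratios, so only priors on countably many curves can reach \eqref{curve}. From every other prior the market learns, by Proposition~\ref{vanish}. Giving the remote states any positive prior probabilities, however small, destroys this conclusion.

\subsection{More States}
\begin{cor}\label{more}
Theorem~\ref{main} holds with any finite number $n\ge6$ of states.
\end{cor}

We do not know whether four or five states suffice. We also leave open whether the failure can occur with bounded likelihood ratios, and whether a single signal structure can produce it for an interval of noise shares. Linear dependence among the $f_k$ is indispensable, since linearly independent distributions satisfy Proposition~\ref{sep}(i).

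\section{Conclusion}
Competitive prices can rule out cascades and keep informed agents trading forever without aggregating their information. With six states and countably many signals, the same signals can yield learning from every prior when they are public and from no full-support prior when they are private. Cascade beliefs on the boundary of the simplex therefore cannot be dismissed on the ground that the market never reaches them.

\newpage
\appendix
\section{Omitted Proofs}

\noindent\textbf{Proof for Lemma~\ref{basic}}
\begin{proof}
The function $\Gamma_p$ sums to zero, and $\Gamma_p-\Gamma_{\ask}$ is nonnegative and sums to $\ask-p$. By \eqref{quotes},
\[
\tfrac12\|\Gamma_p\|=\sum_s\Gamma_p(s)^+\le(1+\kappa)(\ask-p),\qquad \sum_{s\in S^B}\Gamma_p(s)\ge\kappa(\ask-p).
\]
This proves (a) for $S^B$, and the bid side is symmetric.

The belief is a bounded martingale, so it converges. Buys occur infinitely often, and each raises the price by $\ask-p\ge\|\Gamma_p\|/(2+2\kappa)$. Hence $\|\Gamma_p\|\to0$ along the dates of buys. Since $\|\Gamma_p\|$ is continuous in $\mu$, part (b) follows.
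\end{proof}

\noindent\textbf{Proof for Proposition~\ref{sep}}
\begin{proof}
A cascade belief satisfies
\[
\sum_{\omega_k<p}\mu_k(p-\omega_k)f_k=\sum_{\omega_k>p}\mu_k(\omega_k-p)f_k.
\]
If it is not a point mass, the two sides have the same positive total mass, and (i) fails. Conversely, suppose that (i) fails at $j$, with convex weights $a_k$ on each side. Take $p\in(\omega_j,\omega_{j+1})$. Then $\mu_k\propto a_k/|\omega_k-p|$ is a cascade belief with mean $p$. So (i) and (ii) are equivalent.

Under (ii), $\mu^\infty$ is a point mass by Lemma~\ref{basic}. As it is the conditional law of the state, (iii) holds. If (ii) fails, a non-degenerate cascade prior never moves, so (iii) fails.
\end{proof}

\noindent\textbf{Proof for Lemma~\ref{clock}}
\begin{proof}
The function $v\mapsto\sigma\log v+(1-\sigma)\log(1-v)$ increases on $(0,\sigma)$. So $0<y_k(\pi)<x(\pi)$ and $d_k>0$ for all $\sigma_k$ slightly below $\sigma_6$. The ratio
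\[
\log\frac{\sigma_6}{\sigma_k}\Big/\log\frac{1-\sigma_k}{1-\sigma_6}
\]
is continuous and strictly monotone in $\sigma_k$, being minus the slope of a chord of the strictly concave curve $v\mapsto(\log(1-v),\log v)$. Choose $\sigma_1,\sigma_2$ at which it takes two different rational values. Then $y$ is invertible, and each $y_k(\mathbb Z^2)$ is a discrete subgroup of $\mathbb R$. Any sufficiently narrow cone around $\pi$ serves as $\Lambda$.

With $A_2=1-A_1$, each of the equations
\[
A_1e^{y_1(j)}+A_2e^{y_2(j)}=1\ \ (j\ne0),\qquad A_1e^{y_1(j)}=1,\qquad A_2e^{y_2(j)}=1
\]
has at most one solution $A_1$. Choose $A_1\in(0,1)$ that solves none of them for any $j\in\mathbb Z^2$. Suppose that the left side of \eqref{gap} tends to zero along a sequence of nonzero $j$. Each $e^{y_k(j)}$ is then bounded, so along a subsequence it is constant or tends to zero. They cannot both tend to zero, so one of the excluded equations holds, a contradiction.
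\end{proof}

\noindent\textbf{Choice of the Parameters}

\medskip\noindent
For a signal $s$ and a set $E\subset\Sg$, put
\[
r(s)=\frac{\phi(s)}{f(s)},\qquad r_E=\frac{\phi(E)}{\kappa+F(E)},\qquad L_k(E)=\frac{\kappa+F_k(E)}{\kappa+F(E)}.
\]
An action with signal set $E$ multiplies $\mu_k$ by $L_k(E)$, up to normalization. In the core, $(L_3,L_4,L_5)=(1,1-r_E,1+r_E)$. Also put
\[
\alpha_\pm=\log\frac{1+\tau_\pm}{1-\tau_\pm},\qquad V_k=\log\frac{L_6(\{g,b\})}{L_k(\{g,b\})}\quad(k=1,2).
\]

We need two observations. First, $x$, $y_k$ and $x-y_k$ are all comparable to $|i|$ on $\Lambda$. For $v>0$, let $J(v)$ be the set of coin signals whose label $j$ has $\max_ky_k(j)\ge v$. Summing geometric tails gives, for some $\beta\in(0,1]$ and all $k$,
\begin{equation}\label{tail}
F_k(J(v))=O(e^{-\beta v}),\qquad F(J(v))=O(e^{-(1+\beta)v}).
\end{equation}
The second bound follows from the first, since $f\le e^{-v}(f_1+f_2)$ on $J(v)$. After decreasing $\beta$, we also have
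\begin{equation}\label{tail2}
F_k\big(J(\min(y_1(i),y_2(i)))\big)=O(U(i)^\beta)\qquad(i\in I\setminus\{0\}).
\end{equation}

Second, $\phi$ and the three functions $f_k-f$, $k\in\Rm$, are linearly independent on the coin signals. Suppose that a combination with coefficients $a$ and $a_k$ vanishes there. Comparing $(i,+)$ with $(i,-)$ gives $a=0$. Then, for all $i\in I\setminus\{0\}$,
\[
Ka_1e^{y_1(i)}+Ka_2e^{y_2(i)}+(K-1)a_6-a_1-a_2=0.
\]
Taking the multiples of a label with $y_1(i)\ne y_2(i)$ gives $a_1=a_2=a_6=0$. Let $\mathcal V$ denote the span of the four functions.

\begin{lemma}\label{par}
The parameters can be chosen, depending only on $\eta$, so that all $f_k(s)$ are positive and the following hold for some $c_0>0$.
\begin{enumerate}
\item[(P1)] Coin signals have $1/4\le|r(s)|\le1/2$. Also $r(m_\pm)=\pm\tau_\pm$, $|r(g)|,|r(b)|<\tau_-<\tau_+$, and $|r_E|\le1/8$ for all $E$.
\item[(P2)] Let $k\in\Rm$ and $k'\in\Co$. If $E$ is $\Sg_\pm$ or $\Sg_\pm\cup\{m_\pm\}$, then $L_{k'}(E)<L_k(E)<3/2$. If $E$ is $\{g,b\}$ or $\{g,b,m_+,m_-\}$, then $9/10<L_k(E)/L_{k'}(E)<1$.
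\item[(P3)] For all $E$, $|\theta|\le1$ and $|\hat h|\le250$, the number $Z=(r_E\hat h+L_6(E))/(1+\theta r_E)$ has $|Z|\le3/2$, and
\[
r(s)\hat h-(1+\theta r(s))Z+f_6(s)/f(s)
\]
is at least $c_0$ for $s\in\{g,m_+\}$ and at most $-c_0$ for $s\in\{b,m_-\}$.
\item[(P4)] If $\sum_{s\in E}|\Gamma(s)|\ge\frac\kappa{2+2\kappa}\|\Gamma\|$ for some nonzero $\Gamma\in\mathcal V$, then $F(E)\ge c_0$. If in addition $b\notin E$, then $F_k(E)\ge F_{k'}(E)+c_0$ for all $k\in\Rm$ and $k'\in\Co$.
\item[(P5)] The ratio $\alpha_+/\alpha_-$ is irrational. The vector $y^{-1}(V)$ is interior to $\Lambda$, and its coordinates together with $1$ are linearly independent over $\mathbb Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $\eps$, then $\chi$, then a provisional vector $w^0$, then $\xi$, and finally $w=(w_1,w_2)$ near $w^0$. All requirements on $\xi$ are uniform over $w$ within distance $1$ of $w^0$.

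Let $\xi\to0$ and then $\eps\to0$. In every state, the total probability of the coin and marginal signals tends to zero. So do $\sup_E|r_E|$ and the values of $r$ at $g,b,m_\pm$. Moreover $M\ge KF(\Sg_\pm)/2$. This gives positivity, (P1) and (P2).

Uniformly in $E$, the limit of $L_6(E)$ is $\lambda$, $1$ or $1/\lambda$, according to $E\cap\{g,b\}$. The limits of $f_6/f$ at $g$ and $m_+$ are $(1-d_6)/(1-d_3)$ and $2$, which exceed $1/\lambda=(\kappa+1-d_6)/(\kappa+1-d_3)$. The limits at $b$ and $m_-$ are $d_6/d_3$ and $1/2$, which are below $\lambda=(\kappa+d_6)/(\kappa+d_3)$. This gives (P3). These estimates are uniform in $\chi\in(1,2)$. Fix $\eps$ accordingly, with $2M<\Delta/2$. Since $\alpha_-$ is continuous and strictly monotone in $\chi$, we can fix $\chi$ with $\alpha_+/\alpha_-$ irrational.

The table gives
\[
V_k=\frac{\xi}{\kappa+1-2M}\Big(\frac{w_k-1/2}{\tau_-}-\frac3{2\tau_+}\Big)+O(\xi^2).
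\]
Choose $w_1^0,w_2^0>3$ so that the vector of the two brackets is a positive multiple of $y(\pi)$. Then $y^{-1}(V)$ is interior to $\Lambda$ for small $\xi$.

For (P4), scale $\Gamma$ so that its largest coefficient has absolute value $1$. The coin rows do not involve $\xi$, so linear independence bounds $\|\Gamma\|$ below, independently of $\xi$. Since $\sum_{s\in E}|\Gamma(s)|\le7\max_kF_k(E)$, this maximum is bounded below as well. By \eqref{tail}, $F_k(E)\le Ce^vF(E)+Ce^{-\beta v}$ for all $v>0$, with $C$ independent of $\xi$. Hence $F(E)\ge c_1$, with $c_1>0$ independent of $\xi$. On coin signals and at $g$ we have $f_k-f_{k'}\ge c_2f$, again with $c_2>0$ independent of small $\xi$. At $g$ this holds because the difference is at least $\Delta-2M-O(\xi)$. So $b\notin E$ implies $F_k(E)-F_{k'}(E)\ge c_1c_2-O(\xi)$. Fix $\xi$ small enough for all these requirements.

Finally, $V_k$ is now a continuous, strictly increasing function of $w_k$ alone. An arbitrarily small perturbation of $w^0$ gives the rational independence in (P5).
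\end{proof}

\noindent\textbf{Proof for Lemma~\ref{casc}}
\begin{proof}
Linear independence implies PI. The numbers $a_k=\mu_k(\omega_k-p)$ sum to zero, so
\[
\Gamma_p=(a_5-a_4)\phi+\sum_{k\in\Rm}a_k(f_k-f)\in\mathcal V.
\]
This vanishes exactly when $a_1=a_2=a_6=0$ and $a_4=a_5=-a_3/2$. If $a_4=0$, the belief is a point mass. Otherwise $a_3$ and $a_4$ have opposite signs, so $p\in(\omega_3,\omega_4)$. The remote states then have probability zero, and we obtain \eqref{curve}. The last claim follows from Lemma~\ref{basic}(a) and (P4), because each $f_k/f$ is bounded away from zero.
\end{proof}

\noindent\textbf{Two Identities}

\medskip\noindent
From now on the values are fixed. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\eta$ and the values. For a quote $q$, put
\[
\theta=\frac{\mu_5-\mu_4}{\mu(\Co)},\qquad z=\mu(\Co)(q-\bar p),\qquad u_k^q=\mu_k(\omega_k-q).
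\]
Since $u_3^q+u_4^q+u_5^q=-z$ and $u_5^q-u_4^q=h-\theta z$,
\begin{equation}\label{gain}
\frac{\Gamma_q(s)}{f(s)}=r(s)h-(1+\theta r(s))z+\sum_{k\in\Rm}u_k^q\frac{f_k(s)}{f(s)}.
\end{equation}
If $E$ is the set of signals that trade at $q$, then \eqref{quotes} says that $\kappa(p-q)+\sum_{s\in E}\Gamma_q(s)=0$. Dividing by $\kappa+F(E)$ gives
\begin{equation}\label{z}
z=\frac{r_Eh+\sum_{k\in\Rm}u_k^qL_k(E)}{1+\theta r_E}.
\end{equation}
The set $S^B$ maximizes $\sum_E\Gamma_{\ask}$, and $S^S$ minimizes $\sum_E\Gamma_{\bid}$. So for an arbitrary $E$, \eqref{z} holds with $\ge$ at the ask and with $\le$ at the bid.

\bigskip
\noindent\textbf{Proof for Lemma~\ref{trap}}
\begin{proof}
Let $W^+(i)\supset W(i)$ be the set of full-support beliefs with
\[
u_4>0,\qquad|D|\le U(i),\qquad30\le G(i)\le240,\qquad|\Phi_1(i)|,\,|\Phi_2(i)|\le1/K.
\]
In Steps 1 and 2, $\mu\in W^+(i)$ with $i\in I$, and $U=U(i)$ is small. Terms $o(1)$ tend to zero with $U$, uniformly over such beliefs.

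\medskip\noindent\emph{Step 1: the partition.}
We have $|h|=u_4|e^D-1|\le250u_6$, $u_6=O(U)$ and $|u_1|+|u_2|=o(u_6)$. Since $\bar p\in[\omega_3,\omega_5]$, the weight $\mu_k$ is comparable to $|u_k|$ for $k\in\Rm$. Thus $\mu(\Rm)=O(U)$. By \eqref{z}, both quotes are $\bar p+O(U)$, so $u_k^q=(1+o(1))u_k$ for $k\in\Rm$. Apply (P3) with $\hat h=h/u_6$. It shows that $|z|\le2u_6$, that $g$ and $m_+$ buy, and that $b$ and $m_-$ sell.

For a coin signal $(j,\pm)$, the first two terms of \eqref{gain} are at most $125u_6$ and $3u_6$ in absolute value. If $j=0$, the third term is at least $(K/2-o(1))u_6$, so both outcomes buy. If $j\ne0$, the third term equals
\[
Ku_6^q\Big(1-\sum_{k=1,2}A_ke^{y_k(j-i)+\Phi_k'}\Big),
\]
where $|\Phi_k'|\le2/K=\gamma/500$ and $\Phi'_k$ does not depend on $j$. There are two cases.
\begin{itemize}
\item If $j\ne i$, then by \eqref{gap} this term has absolute value at least $K\gamma u_6^q/2\ge499u_6$, and it has the sign of $1-\sum_kA_ke^{y_k(j-i)}$. So the two outcomes take the same action. They buy unless $y_k(j)\ge y_k(i)$ for some $k$.
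\item If $j=i$, this term is at most $3u_6$ in absolute value. When $|D|\ge U/2$, we have $|h|/2\ge7u_6$. In that case $(i,+)$ buys and $(i,-)$ sells if $D>0$, and the reverse holds if $D<0$.
\end{itemize}

\noindent\emph{Step 2: one period.}
Let $Q_k$ be the benchmark law of an action:
\[
Q_k(B)=(1-\eta)(1+2\kappa)(1-\sigma_k),\quad Q_k(S)=(1-\eta)(1+2\kappa)\sigma_k,\quad Q_k(NT)=\eta/3.
\]
By Step 1 and \eqref{tail2}, action $a$ has probability
\begin{equation}\label{approx}
Q_k(a)\big(1+O(U^\beta)\big)
\end{equation}
in state $k$. Let $i'$ be $i+(1,0)$, $i+(0,1)$ or $i$ after $B$, $S$ or $NT$ respectively. Use primes for quantities evaluated at the new belief and at $i'$.

The function $\phi$ sums to zero on $\{g,m_+\}$, on $\{b,m_-\}$ and on each pair $(j,\pm)$. So only the label $i$ contributes to $\phi(E)$ for $E=S^a$, and $|r_E|\le\Delta U/(2\kappa)\le U/20$. The core mean changes by
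\[
\bar p'-\bar p=\frac{r_Eh}{\mu(\Co)(1+\theta r_E)}=O(U^2)\,(\omega_4-\bar p),
\]
since $|h|\le2U\mu_4(\omega_4-\bar p)$. Hence $\omega_k-\bar p$ changes by a factor $1+O(U^2)$ for every $k\ne3$. In particular $u_4'>0$. With \eqref{approx} and the definitions of $x$ and $y_k$, we get
\begin{equation}\label{drift}
\log\frac{G'}{G}=O(U^\beta),\qquad \Phi_k(i')-\Phi_k(i)=O(U^\beta),\qquad D'-D=2r_E+O(U^2).
\end{equation}

If $|D|<U/2$, then $|D'|\le0.61U$ and $U'\ge0.9U$, so
\begin{equation}\label{inner}
U'-|D'|\ge U'/4.
\end{equation}
If $D\ge U/2$, then $\phi(S^B)=-\phi(S^S)=\Delta U/2$ and $\phi(S^{NT})=0$. Up to $O(U^{1+\beta})$, the values of $2r_E$ after $B$, $S$ and $NT$ are
\[
\frac{2\sigma-1}{1-\sigma}U=\Big(\frac1\lambda-1\Big)U,\qquad-\frac{2\sigma-1}{\sigma}U=(\lambda-1)U,\qquad0.
\]
In each case this is $U'-U$, and $D'>0$. The case $D\le-U/2$ is symmetric. So $|D|\ge U/2$ implies
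\begin{equation}\label{outer}
U'-|D'|=U-|D|+O(U^{1+\beta}).
\end{equation}

\noindent\emph{Step 3: all periods.}
An infinite action sequence defines labels $i^0=i,i^1,\dots$ as in Step 2. Write $U_t=U(i^t)$. Given a small $\delta'>0$, call the sequence \emph{good} if, for every $t$,
\[
i^t\in\Lambda,\qquad\sum_{t'\ge0}U_{t'}^\beta\le\delta',\qquad\sum_{t'\ge t}U_{t'}^{1+\beta}\le\delta'U_t.
\]
We show by induction that $\mu^t\in W^+(i^t)$ along a good sequence. Suppose this holds before date $t$. By \eqref{drift}, $\log G$ and $\Phi_k$ have moved by $O(\delta')$, so their bounds hold at $t$. Let $t_0\le t$ be the last date with $U_{t_0}-|D_{t_0}|\ge U_{t_0}/4$; date $0$ is such a date. By \eqref{inner}, $|D_{t'}|\ge U_{t'}/2$ for $t_0\le t'<t$. Then \eqref{outer} gives
\[
U_t-|D_t|\ge U_{t_0}/4-C\delta'U_{t_0}>0,
\]
which completes the induction. So along a good sequence $\mu^t(\Rm)=O(U_t)\to0$, and the core log ratios move in total by $O(\sum_tU_t)=O(\delta')$.

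It remains to bound the probability of a good sequence. First let actions be i.i.d.\ with law $Q_3$, and put $X_t=i^t-i$. The law of $(X_t)$ does not depend on $i$, and $X_t/t$ converges almost surely to a positive multiple of $\pi$. Hence, almost surely, $X_t\in\Lambda$ for all large $t$, and
\[
\sum_te^{-\beta x(X_t)}<\infty,\qquad\sup_t\ e^{x(X_t)}\sum_{t'\ge t}e^{-(1+\beta)x(X_{t'})}<\infty.
\]
Since $U(i)\to0$ as $\dep(i)\to\infty$, the probability of a good sequence tends to $1$.

Now consider the actual law in a core state $k$, where $Q_k=Q_3$. By \eqref{approx}, each finite prefix of a good sequence has at least $e^{-C\delta'}$ times its i.i.d.\ probability. The good sequences form a closed set in the product topology, so this set is the decreasing intersection of the events defined by its prefixes. The same lower bound therefore applies to it. Take $\delta'$ small and then $\dep(i)$ large.
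\end{proof}

\noindent\textbf{Proof for Lemma~\ref{coin}}
\begin{proof}
Since $\mu(\Rm)=O(\zeta)$, both quotes are within $O(\zeta)$ of $[\omega_3,\omega_5]$. Thus $u_6^q\ge c\mu_6$, and $u_k^q\le-c\mu_k$ for $k=1,2$. The function $\psi(v)=v/(1+\theta v)$ has derivative in $[4/9,4]$ on $[-1/2,1/2]$. Define
\[
\Xi_q(s,E)=h\big[\psi(r(s))-\psi(r_E)\big]+\sum_{k\in\Rm}u_k^q\left[\frac{f_k(s)/f(s)}{1+\theta r(s)}-\frac{L_k(E)}{1+\theta r_E}\right].
\]
By \eqref{gain} and \eqref{z}, the ratio $\Gamma_q(s)/\big(f(s)(1+\theta r(s))\big)$ equals $\Xi_q(s,E)$ when $E$ is the set that trades at $q$. For arbitrary $E$, it is at most $\Xi_q(s,E)$ at the ask and at least $\Xi_q(s,E)$ at the bid.

For a coin signal $(j,\pm)$, (P1) shows that the first term of $\Xi_q$ has the sign of $\pm h$ and absolute value at least $|h|/18$. The second term is $O(\zeta|h|\max_ke^{y_k(j)})$. So coin signals outside $J=J(\log(c/\zeta))$ act as claimed, for a suitable $c$. The bounds on $J$ follow from \eqref{tail}.

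Call $q_+$ the ask and $q_-$ the bid if $h>0$, and reverse the names if $h<0$. Thus $\Sg_\pm\setminus J$ trades at $q_\pm$. Use the inequalities above at $q_\pm$, with $E=\Sg_\pm$ and $r_E=\pm\tau_\pm$. For $s\in\{g,b,m_\mp\}$, the first term dominates by (P1), and it shows that $s$ does not trade at $q_\pm$.

It remains to decide whether $m_\pm$ trades at $q_\pm$. Outside $J$, the set $E$ that trades there agrees with a set $E_0$ equal to $\Sg_\pm$ or $\Sg_\pm\cup\{m_\pm\}$. In both cases $r_{E_0}=\pm\tau_\pm=r(m_\pm)$. By the bounds on $J$, and since $|h|\zeta^{1+\beta}=\mu(\Rm)\zeta^\beta$,
\[
\Xi_{q_\pm}(m_\pm,E)=\frac1{1\pm\theta\tau_\pm}\sum_{k\in\Rm}u_k^{q_\pm}\left[\frac{f_k(m_\pm)}{f(m_\pm)}-L_k(E_0)\right]+O\big(\mu(\Rm)\zeta^\beta\big).
\]
By (P2), $1<L_k(E_0)<3/2$. From the table, the $k$th summand is then at least $c\mu_k$ for $m_+$ and at most $-c\mu_k$ for $m_-$. So $\Gamma_{q_+}(m_+)>0>\Gamma_{q_-}(m_-)$. If $h>0$, this means that $m_+$ buys and $m_-$ sells. If $h<0$, it means that neither trades.
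\end{proof}

\noindent\textbf{Proof for Lemma~\ref{reach}}
\begin{proof}
We may prescribe any finite sequence of actions, since each has positive probability. Put
\[
\ell=\log\frac{\mu_5}{\mu_4},\qquad\rho=\frac{\mu_4\mu_5}{\mu_3^2},\qquad Y=\Big(\log\frac{\mu_6}{\mu_1},\log\frac{\mu_6}{\mu_2}\Big),\qquad\ell^*=\log\frac{\omega_4-\omega_3}{\omega_5-\omega_3}<0.
\]
Expanding the definition of $h$ gives
\begin{equation}\label{h}
\mu(\Co)\,h=\mu_3\mu_5(\omega_5-\omega_3)-\mu_3\mu_4(\omega_4-\omega_3)+2\mu_4\mu_5(\omega_5-\omega_4).
\end{equation}
We record three consequences.
\begin{itemize}
\item If $\ell\ge\ell^*$, then $h>0$.
\item If $\mu_5\ge\mu_3+\mu_4$, then $h\ge c(\mu_3+\mu_4)$ and $\ell>\ell^*$. Both remain true after a fixed small change in the core log ratios.
\item For a small $\rho_0>0$, we have $h\le-c\min(\mu_3,\mu_4)$ throughout
\[
\mathcal N=\{\ell\le\ell^*-\alpha_-/4,\ \rho\le\rho_0\}.
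\]
Indeed, in $\mathcal N$ we have $\mu_5\le\mu_4$ and $\mu_5/\mu_3\le\sqrt{\rho_0}$, so the right side of \eqref{h} is at most $-c\mu_3\mu_4$.
\end{itemize}
Call an update \emph{ideal} if it uses the partition in Lemma~\ref{coin} without the exceptional set. When $\zeta$ is small, the actual update differs from the ideal one by $O(\zeta^\beta)$ in every log ratio, and by $O(\zeta^{1+\beta})$ in the core log ratios. An ideal trade containing $\Sg_\pm$ changes $\ell$ by $\pm\alpha_\pm$ and multiplies $\rho$ by $1-\tau_\pm^2$. An ideal $NT$ leaves the core belief unchanged.

\medskip\noindent\emph{Step 1: making the remote states negligible.}
At each date, prescribe the action taken by signal $b$. The complement of its signal set omits $b$ and contains $S^B$ or $S^S$. By Lemma~\ref{basic}(a) and (P4), each period multiplies every ratio of a remote to a core probability by at most $1-c$. So for any $\delta>0$ we reach a belief with $\mu(\Rm)\le\delta\min(\mu_3,\mu_4,\mu_5)$.

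From there let the market run in state 5, and stop as soon as $\mu_5\ge\mu_3+\mu_4$. This happens almost surely, because the market learns. In state 5, $\mu^t(\Rm)/\mu^t_5$ is a nonnegative martingale. By Fatou's lemma, some stopped history has $\mu(\Rm)\le\delta\mu_5$. If stopping is immediate, then $\mu(\Rm)\le\delta\mu_3$. Otherwise the bound $|r_E|\le1/8$ on the last update gives $\mu_5\le2(\mu_3+\mu_4)$. In either case we reach a belief with
\[
\mu_5\ge\mu_3+\mu_4,\qquad\mu(\Rm)\le2\delta(\mu_3+\mu_4).
\]
Fix one with $\delta$ small.

\medskip\noindent\emph{Step 2: moving $Y$.}
Prescribe $NT$ for $N$ periods. Here $h>0$. By (P2), an ideal update shrinks every remote-to-core ratio by a fixed factor, and it adds $V$ to $Y$. By induction, $\zeta\le C\delta e^{-ct}$ after $t$ periods, and the errors are summable with total $O(\delta^\beta)$. So as $N\to\infty$, we have $\mu(\Rm)\to0$, the vector $Y-NV$ converges, and the core belief converges to a belief $\nu$ with support $\Co$ and $\ell(\nu)>\ell^*$.

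\medskip\noindent\emph{Step 3: freezing $Y$.}
Consider the ideal core path from $\nu$ with $N_1$ buys, followed by sales until $\ell<\ell^*$ for the first time. All its points but the last have $h>0$. Since $\alpha_+/\alpha_-$ is irrational, we can fix a large $N_1$ such that the endpoint $\nu'$ has $\ell\le\ell^*-\alpha_-/2$ and $\rho\le\rho_0/2$.

Prescribe this fixed sequence after Step 2. As $N\to\infty$, its errors tend to zero. It therefore brings the core belief to $\nu'+o(1)$ and adds a fixed vector plus $o(1)$ to $Y$. The belief is now in $\mathcal N$, and $\mu(\Rm)=o(1)$.

Next prescribe $NT$ for $l$ periods. As $h<0$, an ideal update changes neither $Y$ nor the core belief. It multiplies each remote-to-core ratio by a fixed factor in $(9/10,1)$. As in Step 2, the errors are summable, and their total tends to zero as $N\to\infty$. Hence, for each large $N$, the core belief and $Y$ have limits $\nu^{(N)}$ and $Y^{(N)}$ as $l\to\infty$. For some fixed vector $Y^0$,
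\[
\nu^{(N)}\to\nu',\qquad Y^{(N)}=Y^0+NV+o(1)\qquad(N\to\infty).
\]
Put $Y_k^*=\log\frac{\omega_3-\omega_k}{A_k(\omega_6-\omega_3)}$. By Kronecker's theorem and (P5), the large multiples of $y^{-1}(V)$ are dense modulo $\mathbb Z^2$. So there are arbitrarily large $N$, and $i\in\mathbb Z^2$, with
\begin{equation}\label{phase}
\big|Y^*_k+y_k(i)-Y_k^{(N)}\big|<\frac1{4K}\qquad(k=1,2).
\end{equation}
Since $i=Ny^{-1}(V)+O(1)$, we have $i\in I$ and $\dep(i)\to\infty$ along these $N$. Fix such a pair $(N,i)$ with $N$ large, and write $U=U(i)$.

\medskip\noindent\emph{Step 4: entering $W(i)$.}
After the $l$ periods without trade, prescribe $N_2$ buys and then $N_3$ sales. We first follow the ideal path for $h<0$, starting from the actual belief. Its updates leave $Y$ unchanged. By (P2), they multiply every remote-to-core ratio by at least a fixed factor greater than $1$.

By irrationality, we can let $N_2,N_3\to\infty$ in such a way that
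\[
\ell(\nu^{(N)})-N_2\alpha_-+N_3\alpha_+\to\ell^*.
\]
These trades multiply $\mu_6/\mu_4$ by a factor tending to infinity, while each additional period of $NT$ multiplies it by a factor in $(9/10,1)$. So we can choose $l\to\infty$ such that, at the ideal endpoint,
\[
80\le\frac{\mu_4(\omega_4-\omega_3)}{\mu_6(\omega_6-\omega_3)}\,U\le100.
\]
At this endpoint $\rho\to0$ and $\ell\to\ell^*$. So the core belief concentrates on state 3, $\bar p\to\omega_3$ and $D\to0$. Using \eqref{phase}, fix $l,N_2,N_3$ so large that the ideal endpoint satisfies
\begin{equation}\label{end}
|D|<\frac U4,\quad70<G(i)<110,\quad|\Phi_k(i)|<\frac1{3K},\quad\mu_4\le\mu_3,\quad\bar p\le\frac{\omega_3+\omega_4}2.
\end{equation}
Since $\alpha_+>\alpha_-$, we may also assume that all earlier points of this ideal path have $\ell\le\ell^*-\alpha_-/3$ and $\rho\le2\rho_0/3$. They lie in $\mathcal N$ with a fixed margin.

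By \eqref{end}, $\mu(\Rm)/\min(\mu_3,\mu_4)=O(U)$ at the ideal endpoint. So it is $O(Ue^{-ct})$ at $t$ periods before the end. As long as the actual log ratios are within a fixed small distance of the ideal ones, the actual belief $t\ge1$ periods before the end has $h<0$ and $\zeta=O(Ue^{-ct})$. Summing the errors shows, by induction along the path, that the two paths differ by $O(U^\beta)$ in all log ratios and by $O(U^{1+\beta})$ in the core log ratios. The constants do not depend on $N,l,N_2,N_3$.

At the endpoint, $\bar p$ is bounded away from $\omega_k$ for every $k\ne3$. Hence the actual $D$ differs from the ideal one by $O(U^{1+\beta})$, while $\log G(i)$ and $\Phi_k(i)$ differ by $O(U^\beta)$. For large $N$ the number $U$ is small, and \eqref{end} shows that the actual endpoint lies in $W(i)$.
\end{proof}

\noindent\textbf{Proof for Corollary~\ref{more}}
\begin{proof}
Count states $6,\dots,n$ as remote and give each the distribution $f_6$. Then split $g$ into signals $g_6,\dots,g_n$. States $1,\dots,5$ divide the probability of $g$ equally among them. State $k\ge6$ divides a fraction $1-\eps'$ equally and gives the rest to $g_k$. Fix a small $\eps'>0$ before choosing $\xi$.

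The functions $\phi$ and $f_k-f$, $k\in\Rm$, are linearly independent, uniformly in small $\xi$. Indeed, in a vanishing combination, the coin signals force the coefficients of $\phi$, $f_1-f$ and $f_2-f$ to vanish, and also the sum of the others. The signals $g_k$ then force each of the others to vanish. The strict inequalities for $g$ in Lemma~\ref{par} and its proof hold for each $g_k$. In particular, (P3) holds with $f_6$ replaced by any mixture of $f_6,\dots,f_n$, since including only a fraction of $g$ in $E$ keeps the limit of $L_6(E)$ in $[\lambda,1/\lambda]$. So Lemma~\ref{casc} and Step 1 of the proof of Lemma~\ref{reach} are unchanged.

In the remaining arguments, let $\mu_6$ stand for the total probability of states $6,\dots,n$, and $\omega_6$ for their conditional mean value. The proofs of Lemmas~\ref{trap} and~\ref{coin} assign the same action to all the $g_k$. Along the paths considered there and in Steps 2--4 of Lemma~\ref{reach}, the relative probabilities of these states therefore never change, and they act exactly as one state. Its value lies in the compact interval between the sixth and the largest value, and all constants can be chosen uniformly over that interval. The proof of Theorem~\ref{main} now applies.
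\end{proof}

\end{document}
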